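# Bandwidth Selection for the Markov Chain Density Estimator: Collapse and Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov Chain Density Estimator of De Simone and Morandini selects its bandwidth by maximizing its own likelihood after interpolation and normalization. We determine what this rule selects. With the recommended movement bias $b=1$ and in dimension $D\ge3$, the bandwidth collapses to the spacing of the data, and the estimator is inconsistent for every Lipschitz density with finite moments of all orders. For Gaussian data we find the exact exponents of the bandwidth and of the $L^1$ error for every $D$ and $b$. The optimal exponent is attained if and only if $D\ge3$ and $b$ does not exceed an explicit threshold.

## 1 Introduction

The accuracy of a density estimator depends on the rule that tunes it. A classical rule for Kernel Density Estimation (KDE) is likelihood cross-validation [2]. It is consistent for bounded, compactly supported densities and suitable kernels [3], and it can fail by oversmoothing when the tails are long [4]. Hall [5] showed how the tails of the kernel and of the density govern its asymptotics.

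The Markov Chain Density Estimator (MCDE) [1] comes with a different rule. The stationary distribution of a random walk on the sample is interpolated and normalized, and the likelihood of the resulting density is maximized on the same sample. The walk has a parameter $b\in[0,1]$, the movement bias, which discourages it from standing still. The error analysis in [1] concerns deterministic bandwidths, while the rule itself is supported by simulations.

We ask which bandwidth this rule selects, and how the answer depends on $b$. We know of no earlier analysis. The loss resembles the quadrature likelihood of Berman and Turner [6] and the maximum spacing criterion [7]. Here, however, the fitted function is built from the quadrature nodes themselves, and this reverses the sign of the variance penalty. The resulting failure is opposite to the classical one: it is undersmoothing, and it occurs for light tails.

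Section 2 defines the rule and states the inconsistency theorem. Section 3 gives the exponents for Gaussian data, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 Algorithm for Bandwidth Selection

### 2.1 Construction of the loss

Let $X_1,\dots,X_N$ be independent with density $f$ on $\mathbb R^D$. Let $K$ be the standard Gaussian density, and put
$$\kappa=K(0),\quad K_h=h^{-D}K(\cdot/h),\quad t=Nh^D,\quad \hat g=\frac1N\sum_jK_h(\cdot-X_j),\quad f_h=K_h*f .$$
The stationary distribution of the walk is proportional to
$$p_i=\hat g(X_i)-\frac{b\kappa}{t}=\frac\kappa t(1-b+\nu_i),\qquad \nu_i=\sum_{j\ne i}e^{-|X_i-X_j|^2/2h^2}.$$

Write $\mathcal Iu$ for the linear interpolant of the values $u(X_i)$ on the Delaunay triangulation, set to zero outside the convex hull. For $D=1$ this is the interpolation written out in [1]. Let $S_i$ be the union of the simplices with vertex $X_i$, and let $w_i=|S_i|/(D+1)$. Then
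$$I(u):=\int\mathcal Iu=\sum_iw_iu(X_i),$$
and $V=\sum_i w_i$ is the volume of the hull. Algorithm 1 of [1] minimizes
$$L(h)=-\sum_i\log p_i+N\log Z,\qquad Z=\sum_iw_ip_i,$$
and returns $\hat f=\mathcal Ip/Z$ at the minimizer $\hat h$. We minimize over $0<h\le1$. The proofs show that a minimizer exists with probability tending to one, and they apply to any minimizer.

### 2.2 Connection with cross-validation

The following count is only a guide to the proofs. Measure the loss per unit volume, in units of $\kappa h^{-D}$. Where the kernels overlap heavily, there are three contributions.

- **Noise.** The variance of $p_i$ contributes $2^{-1-D/2}$.
- **Self term.** The weight that a point gives to itself contributes $-(1-b)$.
- **Normalization.** The mass removed by subtracting $b\kappa/t$ contributes $-b$.

Cross-validation has only the first. For MCDE the total is $-a_D$, whatever the value of $b$, where
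$$a_D=1-2^{-1-D/2}>0 .$$
Thus the bulk of the sample rewards small bandwidths, and only isolated points can resist. For $b<1$ they contribute $1-b$ per unit volume. For $b=1$ each costs about $d_i^2/2h^2$, where $d_i$ is the distance from $X_i$ to its nearest neighbour.

### 2.3 Selected bandwidth

**Theorem 1.** *Let $f$ be Lipschitz on $\mathbb R^D$ with all moments finite. Suppose that either*

*(i) $b=1$ and $D\ge3$, or*

*(ii) $b<1$ and $\{f>0\}$ is bounded and convex.*

*Then for every $\epsilon>0$ there is $T$ such that, for all large $N$, with probability at least $1-\epsilon$,*
$$T^{-1}\le N\hat h^D\le T\qquad\text{and}\qquad\|\hat f-f\|_1\ge T^{-1}.$$

Case (i) includes both benchmark densities of [1], the products of $\chi^2_5$ laws and of normal mixtures, in the dimensions $D=3,\dots,6$ used there.

## 3 Application to Gaussian Data

### 3.1 Description of the result

For Gaussian data the dense and sparse regions have comparable volumes, and their competition can be resolved exactly. For $b<1$ define
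$$\Phi_b(\theta)=1-b-(1-b+a_D)(1-\theta)^{D/2},\qquad \theta_b=1-\Big(\frac{1-b}{1-b+a_D}\Big)^{2/D}.$$
The function $\Phi_b$ is increasing on $[0,1]$ and vanishes at $\theta_b$.

**Theorem 2.** *Let $f$ be the standard Gaussian density on $\mathbb R^D$. Then*
$$\hat h=N^{-\gamma+o_P(1)},\qquad\|\hat f-f\|_1=N^{-\min\{2\gamma,\,(1-D\gamma)/2\}+o_P(1)},$$
*where*
$$\gamma=\begin{cases}\max\{1/(D+4),\ \theta_b/D\}&b<1,\\ 1/6&b=1,\ D=1,\\ 3/14&b=1,\ D=2,\\ 1/D&b=1,\ D\ge3.\end{cases}$$
*If $b<1$ and $\theta_b<D/(D+4)$, then moreover*
$$\frac{N\hat h^{D+4}}{(\log N)^{D/2}}\longrightarrow\frac{\Phi_b(D/(D+4))}{\Gamma(1+D/2)}\quad\text{in probability.}$$

### 3.2 Choice of the movement bias

The best error exponent, $2/(D+4)$, corresponds to $\gamma=1/(D+4)$. By Theorem 2 it is attained exactly when
$$b\le b_D:=1-\frac{a_D}{(1+D/4)^{D/2}-1}.$$
The threshold $b_D$ is negative for $D\le2$ and lies in $(0,1)$ for $D\ge3$.

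| $D$ | optimal $\gamma$ | $\gamma$ for $b=0$ | $\gamma$ for $b=1$ | $b_D$ |
|---|---|---|---|---|
| 1 | 1/5 | 0.631 | 1/6 | negative |
| 2 | 1/6 | 3/14 | 3/14 | negative |
| 3 | 1/7 | 1/7 | 1/3 | 0.374 |
| 4 | 1/8 | 1/8 | 1/4 | 0.708 |
| 5 | 1/9 | 1/9 | 1/5 | 0.862 |
| 6 | 1/10 | 1/10 | 1/6 | 0.936 |

For $D\ge3$, forcing the walk to move is the only inconsistent choice. The choice $b=0$ leaves no point out, and yet it attains the optimal exponent.

## 4 Conclusions and outlook

The movement bias changes each $p_i$ by at most $\kappa/t$, but through the selection rule it decides both consistency and the rate. Lowering it repairs the Gaussian case for $D\ge3$. By Theorem 1, no value of $b$ is safe for all densities in those dimensions.

These results are asymptotic. The Gaussian ones rest on volumes that grow like powers of $\log N$, so moderate samples may behave differently. They do not concern the variant in [1] that borrows its bandwidth from KDE. We have taken the normalization to be exact and omitted the preliminary whitening of the data. Power-law tails and nearest-neighbour interpolation remain open.

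## A Error analysis

In this appendix $f$ is Lipschitz with all moments finite. Hence $f$ is bounded, $\int f^\vartheta<\infty$ for every $\vartheta>0$, and $|f_h-f_{h'}|\le C|h-h'|$. Put $\Lambda=\log N$ and
$$\mathcal L(h)=L(h)+\sum_i\log f(X_i).$$
A bar denotes an average over the sample.

### A.1 Tools

An event is *overwhelming* if it fails with probability $O(N^{-q})$ for every $q$. Following [10], we write $Y\prec y$ if $|Y|\le N^\epsilon y$ is overwhelming for every $\epsilon>0$, uniformly in the parameters. Our variables have moments bounded by powers of $N$, so the exceptional events can be discarded in expectations. Note that $\max|X_i|\prec1$ and $V\prec1$.

**Mesh.** Let $\rho(x)=(Nf(x))^{-1/D}$, and call $x$ *regular* if $f(x)\ge N^{-1/(D+2)}$. Within distance $O(\Lambda^3\rho(x))$ of a regular point, $f$ varies by a factor $1+o(1)$.

By the Vapnik–Chervonenkis inequality, overwhelmingly every ball of probability at least $\Lambda^2/N$ contains two sample points. Delaunay circumballs are empty. Therefore every regular $x$ is interior to the hull, and all simplices containing it have diameter at most $2\Lambda^3\rho(x)$. This remains true after one point is deleted.

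A ball of radius $r$ through $x$ contains one of boundedly many fixed balls of radius $r/2$. So on the same event, given a regular $X_1$, the ratio $\operatorname{diam}S_1/\rho(X_1)$ has tails at most $Ce^{-cu^D}$.

**Deletion.** Let $I^j$ be the quadrature for the sample without $X_j$. The two triangulations differ only inside $S_j$. On any simplex, $|\mathcal Iu-u|\le\frac12\operatorname{diam}^2\sup\|\nabla^2u\|$. Hence
$$|(I-I^j)u|\le2|S_j|\max_{X_i\in S_j}|u(X_i)|,\qquad |(I-I^j)u|\le|S_j|(\operatorname{diam}S_j)^2\sup_{\operatorname{conv}S_j}\|\nabla^2u\|, \tag{1}$$
where the second bound requires $X_j$ to be interior to the hull.

**Concentration.** Theorem 2 of [9] implies, for $q\ge2$,
$$\|F-\mathbb EF\|_q\le C_q\Big\|\Big(\sum_i(F-F_i')^2\Big)^{1/2}\Big\|_q,$$
where $F_i'$ is $F$ with $X_i$ resampled. Suppose that $F_N$ and $F_{N-1}$ are symmetric functions of $N$ and $N-1$ points, and that $F_N-F_{N-1}\prec c(X_N)$ for a deterministic function $c$. Bernstein's inequality for $\sum c(X_i)^2$ then gives
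$$F_N-\mathbb EF_N\prec\sqrt{N\,\mathbb Ec(X_1)^2}+\sup c. \tag{2}$$

**Local limit.** Add the origin to a Poisson process of intensity $\lambda$, and let $w,\nu,d$ be its values of $w_i,\nu_i,d_i$ at bandwidth 1. For fixed $t$, the empirical law of
$$(f(X_i),\,h^{-D}w_i,\,\nu_i,\,d_i/h)$$
converges weakly in probability to the law of $(f(X_1),w,\nu,d)$ with $\lambda=tf(X_1)$. This is the argument of Penrose and Yukich [8]. The rescaled samples around $X_1$ and $X_2$ converge to independent Poisson processes, and the variables are locally determined up to errors that are small in probability. So averages of bounded continuous test functions have the stated mean and vanishing variance.

### A.2 Wide and narrow kernels

**Lemma 1.** *For every $\epsilon>0$ there is $T$ such that, for large $N$ and with probability at least $1-\epsilon$, all $h\le1$ with $t\ge T$ satisfy $\mathcal L\ge-\epsilon N$, $Z\ge c$ and $\bar p\le C$.*

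*Proof.* Let $\Delta(h)^2=N^{-1}\sum_i(p_i-f_h(X_i))^2$. For $t\ge1$ we have $\mathbb E\Delta^2\le C/t$, which is summable over a geometric grid of ratio $1+\epsilon'$. Since $h^Dp_i$ increases with $h$, between adjacent grid points $h',h''$ we have $\Delta(h)\le C(\Delta(h')+\Delta(h'')+\epsilon')$. Thus $\sup_{t\ge T}\Delta\to0$ in probability as $T\to\infty$, uniformly in $N$. This bounds $\bar p$.

Let $A=\{f\ge\tau\}$ and $m_h=\int_Af_h$. For all small $\tau$ and all $h\le1$, we have $m_h\in[c,1]$. The mesh bounds and the Cauchy–Schwarz inequality give
$$Z\ge\sum_{f(X_i)\ge\tau/2}w_ip_i\ge m_h-o_P(1)-O_P(1)\Delta,$$
where the $O_P(1)$ depends on $\tau$ but not on $h$.

On $A$ use $\log x\le\log m_h+x/m_h-1$, together with the law of large numbers for $1_Af_h/f$, which is uniform in $h$. Off $A$ use $\log p_i\le p_i$. This yields
$$\frac1N\sum_i\log\frac{p_i}{f(X_i)}\le\log m_h+C(1+\tau^{-1})\Delta+\frac CN\sum_{X_i\notin A}(1+|\log f(X_i)|)+o_P(1).$$
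Choose $\tau$ small and then $T$ large. ∎

**Lemma 2.** *Uniformly in $h\le1$,*
$$L\ge N\log V-N\log\Big(1+\frac{\bar\nu}{1-b}\Big)\quad(b<1),\qquad L\ge\frac1{4h^2}\sum_id_i^2-O_P(N)\quad(b=1).$$
*The average $\bar\nu$ increases with $h$, and $\mathbb E\bar\nu\le Ct$.*

*Proof.* The first bound follows from Jensen's inequality and $Z\ge(1-b)\kappa V/t$. The statements about $\bar\nu$ are immediate.

For $b=1$ we use
$$\nu_i(h)\le\nu_i(h')e^{-3d_i^2/8h^2}\qquad(h'\ge2h).$$
Let $h_1=N^{-1/D}$. If $h\ge h_1$, take $h'=2h$ and apply Jensen's inequality. Both $\bar p(2h)$ and $1/Z(h)$ are uniformly $O_P(1)$. For $t\ge T$ this is Lemma 1, and for $1\le t\le T$ it follows from monotonicity and the local limit.

If $h\le h_1$, take $h'=2h_1$ and use
$$\sum_i w_i\nu_i\ge e^{-r^2h_1^2/2h^2}\sum_{d_i\le rh_1}w_i.$$
By the local limit, for small fixed $r$ and with probability tending to one, the last sum is bounded below and $Nr^2h_1^2\le\frac14\sum d_i^2$. ∎

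### A.3 Kernels at the scale of the spacing

**Lemma 3.** *In both cases of Theorem 1 there are $t_0,c_0>0$ such that $\mathcal L\le-c_0N$ at $t=t_0$, with probability tending to one.*

*Proof.* For the Poisson process of intensity $\lambda$, define
$$\alpha(\lambda)=\lambda\,\mathbb E\log\frac{\lambda}{\kappa(1-b+\nu)},\qquad\beta(\lambda)=\lambda\,\mathbb E[w\kappa\nu]-\lambda,\qquad\psi=\alpha+\beta+(1-b)\kappa .$$
We claim that for fixed $t$,
$$t\,\mathcal L/N\le\int_{f>0}\psi(tf(x))\,dx+o_P(1). \tag{3}$$

Use $\log Z\le Z-1$ and $Z=(\kappa/t)\big((1-b)V+\sum w_i\nu_i\big)$. In case (ii), $V\le|\{f>0\}|$. For points with $f(X_i)\ge\tau$, the local limit applies, and the mesh bounds give uniform integrability.

It remains to show that points with $f(X_i)<\tau$ contribute little to $N^{-1}\sum\log_+(f(X_i)/p_i)$ and to $\sum w_i\nu_i$ as $\tau\to0$. The logarithm is bounded in case (ii), and is at most $C+d_i^2/2h^2$ in case (i).

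- **Regular points.** By the mesh bounds, their expected contributions to $\sum d_i^2/(Nh^2)$ and $\sum w_i\nu_i$ are at most $C\int_{f<\tau}f^{1-2/D}$ and $C\int_{f<\tau}f^{1/2}$. For the second we use Cauchy–Schwarz and $\mathbb E[\nu_1^2\mid X_1]\le Cf(X_1)$.

- **Distances at irregular points.** The number of irregular points is $n\prec N^{1-c}$. The balls $B(X_i,d_i/2)$ are disjoint, so $\sum d_i^D\prec1$. In case (i), Hölder's inequality bounds their contribution to $\sum d_i^2/(Nh^2)$ by $O_\prec((n/N)^{1-2/D})$.

- **Weights at irregular points.** Only pairs with $|X_i-X_j|\le r:=h\Lambda$ matter. Let $S_i^j$ be the star of $X_i$ after deleting $X_j$, and let $\partial_r$ be the part of the hull within $r$ of its boundary. Up to null sets,
$$S_i\subset S_i^j\cup S_j^i\cup\partial_r .$$
Indeed, a point of $S_i\setminus\partial_r$ stays in the hull after either deletion. If it were in neither star, the two simplices containing it would be Delaunay for the sample without both points, and so would coincide. Their circumball would avoid $X_i$ and $X_j$, contradicting membership in $S_i$.

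  Both $X_i$ and $X_j$ lie in $\mathcal N=\{f\le2N^{-1/(D+2)}\}$, and $S_i^j$ is independent of $X_j$. So the first two sets contribute at most $C\,\mathbb EV\sup_{\mathcal N}f_h\to0$ in expectation. The third contributes at most $C|\partial_r|\max_i\nu_i\prec h$.

This proves (3). We next study $\psi$.

The variable $\kappa\nu$ has mean $\lambda$ and variance $2^{-D/2}\kappa\lambda$. A second-order expansion gives $\alpha(\lambda)\to\kappa(b-a_D)$ as $\lambda\to\infty$. The lower tail is controlled by $\mathbb P(\kappa\nu<\lambda/2)\le e^{-c\lambda}$ and $-\log\nu\le d^2/2$.

At unit intensity, let $\chi(z)$ be the expected change in $w$ when a point is inserted at $z$. It is bounded, by the empty-ball argument of A.1. Since $\mathbb Ew=1/\lambda$, the Mecke formula and scaling give
$$\beta(\lambda)=\int K(\lambda^{-1/D}z)\chi(z)\,dz .$$
By the Mecke formula and translation invariance, $\int\chi$ is the expected total change in the weights of all other points when the origin is inserted. Volume is conserved, so $\int\chi=-\mathbb Ew=-1$. Similarly, (1) gives $\int|\chi|\le2(D+1)$. Hence $|\beta(\lambda)|\le C\lambda$ and $\beta(\lambda)\to-\kappa$. Altogether,
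$$\psi(\lambda)\to-\kappa a_D<0\qquad(\lambda\to\infty).$$

In case (ii), $\psi$ is bounded above, so the integral in (3) is negative for large $t$ by Fatou's lemma.

In case (i), $\mathbb Ed^2=C\lambda^{-2/D}$ gives, for some $\lambda_0$,
$$\psi(\lambda)\le C\lambda^{1-2/D}1_{\lambda\le\lambda_0}-c\,1_{\lambda>\lambda_0}.$$
For $0<\vartheta<1-2/D$ it follows that
$$\int_0^\infty t^{-1-\vartheta}\!\int\psi(tf)\,dx\,dt\le\Big(\frac{C\lambda_0^{1-2/D-\vartheta}}{1-2/D-\vartheta}-\frac{c\lambda_0^{-\vartheta}}{\vartheta}\Big)\int f^\vartheta .$$
This is negative for small $\vartheta$. So the integral in (3) is negative for some $t$. ∎

### A.4 Proof of Theorem 1

Lemmas 1 and 3 exclude $t\ge T$. Lemmas 2 and 3 exclude $t\le1/T$. For the latter, in case (i) we use $\sum d_i^2\ge cN^{1-2/D}$, which follows from the local limit. In case (ii) we use $V\to|\{f>0\}|$ and $\log|\{f>0\}|+\int f\log f\ge0$.

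An affine function $u$ on a simplex $\sigma$ satisfies $\int_\sigma|u|\ge c_D|\sigma|\sum_v|u(v)|$, where $v$ runs over the vertices. For small fixed $\tau$, the mesh bounds therefore give
$$\|\hat f-f\|_1\ge c\sum_{f(X_i)>\tau}w_i|\hat f(X_i)-f(X_i)|-o_P(1).$$
Among the points in this sum, consider two sets: those with $\nu_i<1$ at $t=T$, and those with $\nu_i>8\|f\|_\infty/\tau$ at $t=1/T$. By the local limit, each set has total weight bounded below. By monotonicity, the inequalities persist throughout $1/T\le t\le T$.

Now $\hat f(X_i)=\zeta(1-b+\nu_i)$ for a common factor $\zeta$. If $\zeta\le\tau/4$, the error is at least $\tau/2$ on the first set. Otherwise it is at least $\|f\|_\infty$ on the second. Enlarging $T$ finishes the proof. ∎

## B Contributions to the Gaussian loss

From now on $f$ is standard Gaussian. Write
$$h^{-D}=N^\theta,\quad s=(1-\theta)^{D/2},\quad\lambda(x)=tf(x),\quad U=|B(0,\sqrt{2\Lambda})|,\quad\mathcal E=Uh^{-D}+Nh^4 .$$
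Then $\kappa U=\Lambda^{D/2}/\Gamma(1+D/2)$ and $\mathcal E\ge N^{D/(D+4)}$.

Fix a small $\eta>0$ and consider $\eta\le\theta\le1$. We write $r(h)=\underline o(\mathcal E)$ if two conditions hold: $\inf_hr/\mathcal E\ge-o_P(1)$ over the range considered, and $r/\mathcal E\to0$ in probability along every deterministic sequence in it. This is what is needed to locate a minimizer.

**Proposition.** *For $\eta\le\theta\le1$,*
$$-\sum_i\log\frac{p_i}{f(X_i)}=\kappa Uh^{-D}(b-a_D)s+\frac D4Nh^4+\underline o(\mathcal E)\qquad(b<1), \tag{4}$$
$$N(Z-I(f))=\kappa Uh^{-D}(1-b-s)+\underline o(\mathcal E)\qquad(b\le1), \tag{5}$$
$$J:=\sum_i\log(1+1/\nu_i)=\kappa Uh^{-2}+\underline o(\mathcal E)\qquad(D=2). \tag{6}$$

### B.1 Preliminary estimates

Take $\delta<\min(\eta/3,1/100)$. At the end of each proof we let $\delta\to0$. The left sides of (4)–(6) are overwhelmingly Lipschitz in $h$, with constants polynomial in $N$. It therefore suffices to work on a polynomially fine grid, where overwhelming events can be intersected.

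For Gaussian $f$, the mesh bounds hold wherever $Nf\ge N^\delta$, for any fixed $\delta>0$. We now call these points regular. They include $\{\lambda\ge N^{-2\delta}\}$, and $\rho=h\lambda^{-1/D}$. Since $V\prec1$, we also have $w_i\prec1/(Nf(X_i))$ for all $i$.

Overwhelmingly the sample lies in $\{|x|\le\Lambda\}$, where $f_h/f=1+O(h^2\Lambda^2)$. We restrict integrals to this ball at negligible cost. With probability tending to one, no sample point has $Nf<N^{-\delta}$. Thus
$$V=U(1+o_P(1)),\qquad|\{\lambda\ge N^a\}|=U\big[(1-\theta-a)_+^{D/2}+o(1)\big]. \tag{7}$$

Bernstein's inequality gives, uniformly in $x$ and for all $N^{-1/D}\le h\le1$,
$$h^k\|\nabla^k(\hat g-f_h)(x)\|\prec t^{-1}(1+tf_h(x))^{1/2}\qquad(k=0,2). \tag{8}$$

For $u=f$, $u=f_h$ or $u=(f_h-f)/h^2$, we have
$$\|\mathcal Iu-u\|_1\prec N^{-\min(1,2/D)}. \tag{9}$$
Indeed, the pointwise error is $\prec\rho^2f$ where $Nf\ge N^\epsilon$, and $\prec N^{\epsilon-1}$ elsewhere.

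### B.2 Likelihood term: proof of (4)

- **Bias.** Explicitly,
$$\sum_i\log\frac{f}{f_h}(X_i)=\frac{ND}2\Big[\log(1+h^2)-\frac{h^2}{1+h^2}\Big]+O_P(\sqrt Nh^2), \tag{10}$$
uniformly in $h\le1$. In our range this is $\frac D4Nh^4+o_P(\mathcal E)$. It remains to treat $G=\sum_i\log(p_i/f_h(X_i))$.

- **Mean.** Given $X_1=x$, let $u=p_1/f_h(x)-1$ and $e(x)=\mathbb E\log(1+u)$. Then
$$\mathbb Eu=\frac{(1-b)\kappa}{tf_h(x)}-\frac1N,\qquad\operatorname{Var}u=\frac{2^{-D/2}\kappa+o(1)}{\lambda}.$$
For $\lambda\ge N^\delta$ we have $u\prec\lambda^{-1/2}$, so $\lambda e=\kappa(a_D-b)+o(1)$. For $\lambda\le N^{-\delta}$ we have $\lambda e\prec N^{-\delta}$.

  Everywhere, $\lambda|e|\le C$. The upper bound is $e\le\mathbb Eu$. For $\lambda\le1$, the lower bound follows from $1+u\ge c/\lambda$. For $\lambda\ge1$, it follows from $\mathbb Eu^4\le C\lambda^{-2}$ and
$$\log(1+u)\ge u-u^2-1_{u<-1/2}\log(C\lambda).$$
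By (7),
$$\mathbb EG=h^{-D}\int\lambda e=\kappa Uh^{-D}\big[(a_D-b)s+O(\sqrt\delta)\big].$$

- **Fluctuation.** Let $p_i^-$ be $p_i$ without the contribution of $y=X_N$. Inserting $y$ changes $G$ by
$$\log\frac{p_N}{f_h(y)}+\sum_{i<N}\log\Big(1+\frac{K_h(X_i-y)}{Np_i^-}\Big).$$
If $\lambda(y)\le N^\epsilon$, this is $\prec N^\epsilon$, by (8) and $p_i^-\ge(1-b)\kappa/t$.

  Otherwise only the points with $|X_i-y|\le h\Lambda$ matter. By (8), the change equals $N^{-1}\sum K_h(X_i-y)/f_h(X_i)$, summed over these points, up to $O_\prec(\lambda(y)^{-1/2})$. By Bernstein's inequality, that sum is $1+O_\prec(\lambda(y)^{-1/2}+h^2)$.

  Apply (2) to $G$ minus the number of points, with $c=(1+\lambda)^{-1/2}+h^2$. This gives $G-\mathbb EG\prec\sqrt{\mathcal E}$. ∎

### B.3 Normalization term: proof of (5)

Let $B=\{\lambda\ge N^{-\delta}\}$ and $k_j=K_h(\cdot-X_j)$, and put
$$F=\sum_jI\big(1_B(k_j-f_h)\big),\qquad Y=\kappa h^{-D}\sum_{X_i\notin B}w_i\nu_i\ge0 .$$
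We have the identity
$$N(Z-I(f))=\kappa h^{-D}\big[(1-b)V-I(1_B)\big]+F+Y-NI(1_{B^c}f_h)+NI(f_h-f).$$

- **Volume term.** By (7) and the mesh bounds, the bracket is $U[1-b-s+O(\sqrt\delta)+o_P(1)]$.

- **Tail terms.** We have $NI(1_{B^c}f_h)\prec N^{-\delta}h^{-D}$. From $w_i\prec1/(Nf(X_i))$ we get $\mathbb EY\prec N\int_{B^c}f_h\prec N^{-\delta}h^{-D}$. Since $Y\ge0$, this gives $Y=\underline o(\mathcal E)$.

- **Smooth term.** By (9), $NI(f_h-f)\prec1+Nh^4t^{-2/D}$. This is polynomially smaller than $\mathcal E$, because either $t\ge N^{1/(D+4)}$ or $Nh^4\le N^{-3/D}h^{-D}$.

- **Mean of $F$.** Independence gives $\mathbb EI^j(1_B(k_j-f_h))=0$. So we may replace $I$ by $I-I^j$ in the $j$-th summand and use (1).

  If $\lambda(X_j)\ge N^\delta$, the summand is $\prec|S_j|h^{-D}N^{-2\delta/D}$. Otherwise it vanishes unless $S_j$ has a vertex in $B$. In that case $S_j\subset\{N^{-2\delta}\le\lambda\le N^{2\delta}\}$, and the summand is at most $Ch^{-D}|S_j|$. The stars cover almost every point at most $D+1$ times, so $|\mathbb EF|\le C\sqrt\delta\,Uh^{-D}$.

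- **Fluctuation of $F$.** Let $\mu=\min(1/2,2/D)$. Inserting $y=X_N$ changes $F$ by
$$I(1_Bk_N)-I(1_Bf_h)+(I-I^N)\Big(1_B\sum_{j<N}(k_j-f_h)\Big).$$
By (9), $I(1_Bf_h)=1+O_\prec(t^{-\mu})$.

  Suppose that $\lambda=\lambda(y)\ge N^\delta$. Interpolating on $B(y,h\Lambda)$ gives $I(1_Bk_N)=1+O_\prec(\lambda^{-2/D})$. By (1) and (8), the last term is $\prec\lambda^{-1/2-2/D}$.

  Suppose instead that $\lambda(y)<N^\delta$. Stars with a vertex in $B$ have volume $\prec N^\delta h^D$, so (1) and (8) show that each term is $\prec N^{2\delta}$.

  Thus (2) applies with $c=N^{3\delta}(1+\lambda)^{-\mu}$, and
$$F-\mathbb EF\prec N^{1/2+3\delta}t^{-\mu}.$$
For $D\le4$ this bound is $N^{3\delta}h^{-D/2}\le N^{3\delta}\sqrt{\mathcal E}$. For $D\ge5$ it is at most $N^{1/2+3\delta}$, while $\mathcal E\ge N^{5/9}$. In both cases it is polynomially smaller than $\mathcal E$. ∎

### B.4 Isolated points in the plane: proof of (6)

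- **Dense region.** On $\{\lambda\ge N^\delta\}$, (8) gives $1/\nu_i=(\kappa+o(1))/\lambda(X_i)$. By Bernstein's inequality, these points contribute $\kappa Uh^{-2}[1-\theta+O(\delta)]$.

- **Sparse region.** Let $A=\{\lambda\le N^{-\delta},\ Nf\ge N^\delta\}$. It contains $\prec N^{-\delta}h^{-2}$ points, and
$$\frac{d_i^2}{2h^2}-\Lambda\le\log(1+1/\nu_i)\le\frac{d_i^2}{2h^2}+\log2. \tag{11}$$
On $A$ we have $\mathbb E[d_1^2\mid X_1=x]=(1+o(1))/(\pi Nf(x))$.

  Inserting $y$ changes at most seven terms of $\sum_{X_i\in A}d_i^2$. Each change is $\prec1/(Nf(y))$, and overwhelmingly there is none unless $Nf(y)\ge N^\delta/2$. By (2), this sum is $|A|/\pi+o(U)$ overwhelmingly. Since $\kappa=1/2\pi$, the contribution to $J$ is $\kappa Uh^{-2}[\theta+O(\delta)]$.

- **Remaining points.** With probability tending to one, they lie in a fixed set of area $O(\delta U)$. Their terms are nonnegative.

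  For $r\le1+|x|$, the ball $B(x,r)$ has probability at least $cr^2f(x)$, and for $r=1+|x|$ it has probability at least $c$. Hence $\mathbb E[d_1^4\mid X_1=x]\le C(Nf(x))^{-2}$. Also, $\mathbb P(\nu_1<c\lambda\mid X_1=x)\le e^{-c\lambda}$. With (11), these bounds show that each term has conditional mean at most $C/\lambda$. The expected total is $O(\delta Uh^{-2})$. ∎

Taking $\theta=1$ in the sparse region also shows that $\sum_id_i^2\ge U/2\pi$ with probability tending to one.

### B.5 Proof of Theorem 2

The case $b=1$, $D\ge3$ follows from Theorem 1. In the other cases put $\mathcal L^*=\mathcal L-N\log I(f)$. By (9), the subtracted constant is $\prec N^{1-\min(1,2/D)}$. Note also that the likelihood term for $b=1$ equals the one for $b=0$ plus $J$.

**Extreme bandwidths.** We show that, for small $\eta$ and with probability arbitrarily close to one,
$$\mathcal L^*\ge N^{1-5\eta}\quad\text{whenever }\theta\le\eta\text{ or }\theta\ge1-\eta. \tag{12}$$

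For $\theta\le\eta$, (8) gives $\sup|\hat g-f_h|\prec N^{-1/4}$. Interpolating on $\{f\ge N^{-1/2}\}$ gives $Z\ge1-N^{-c}$, with $c$ independent of $\eta$. From $\log(1+x)\le\sqrt x$, $f_h\ge2^{-D/2}f$ and $\int\sqrt f<\infty$, we get $\sum\log(p_i/f_h(X_i))\le O_P(N^{8/9})$. The term (10) is at least $cN^{1-4\eta}$, and it dominates.

For $\theta\ge1-\eta$ there are three cases.

- **$b<1$.** For $t\le c_1U$ with $c_1$ small, Lemma 2 and (7) give $\mathcal L^*\ge N$. For $c_1U\le t\le N^\eta$, (5) gives $N\log(Z/I(f))\ge c_2Uh^{-D}$, where $c_2$ depends on $c_1$ but not on small $\eta$. The term (4) is at least $-C\sqrt\eta\,Uh^{-D}$.

- **$b=1$, $D=2$.** For $t\le c_1U$, use Lemma 2 and $\sum d_i^2\ge U/2\pi$. For $c_1U\le t\le N^\eta$ with $\eta$ small compared with $c_1$, (4)–(6) give $\mathcal L^*\ge\kappa Uh^{-2}(1-C\eta)$.

- **$b=1$, $D=1$.** The gap between the two largest Gaussian observations is of order $\Lambda^{-1/2}$ in probability. So $\max d_i\ge N^{-o_P(1)}$, and Lemma 2 suffices.

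This proves (12).

**Intermediate bandwidths.** For $\eta\le\theta\le1-\eta$ we have $\mathcal E/N\to0$, so $\log(Z/I(f))$ can be linearized. The Proposition gives
$$\mathcal L^*=\kappa Uh^{-D}\Phi(\theta)+\frac D4Nh^4+\underline o(\mathcal E). \tag{13}$$
Here $\Phi=\Phi_b$ if $b<1$. If $b=1$ and $D=2$, then $\Phi(\theta)=1-\frac74(1-\theta)$. Let $\theta^*$ be the zero of $\Phi$, which is $3/7$ in the latter case, and let $\theta^\circ=D/(D+4)$. Fix a small $\epsilon>0$.

- **$\theta^*\le\theta^\circ$.** The value at $\theta^\circ$ is at most $N^{\theta^\circ+o(1)}$. For $\theta\ge\theta^\circ+\epsilon$ the first term of (13) is positive and polynomially larger than this. For $\theta\le\theta^\circ-\epsilon$ the second term dominates and is polynomially larger.

- **$\theta^*>\theta^\circ$.** The value at $\theta^*-\epsilon/2$ is at most $-N^{\theta^*-\epsilon/2}$. For $\theta\le\theta^*-\epsilon$ the value is at least $-N^{\theta^*-\epsilon+o(1)}$. For $\theta\ge\theta^*+\epsilon$ it is positive.

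With (12), this gives $D\gamma=\max(\theta^\circ,\theta^*)$. If $\theta^*<\theta^\circ$, then $\Phi(\theta^\circ)>0$. Minimizing (13) near $\theta^\circ$ then yields $N\hat h^{D+4}/(\kappa U)\to\Phi(\theta^\circ)$ in probability, which is the stated limit.

For $b=1$ and $D=1$, (4) and (5) give
$$\mathcal L^*=J+\tfrac14Nh^4+O(Uh^{-1})+\underline o(\mathcal E).$$
By (11), $J\ge N^{-o_P(1)}h^{-2}-\Lambda$. Conversely, $J\prec h^{-2}$. Indeed, the points with $\lambda\ge N^\delta$ contribute $\prec h^{-1}$, the others number $\prec N^\delta h^{-1}$, and $\sum d_i^2\le4V^2\prec1$. Balancing $h^{-2}$ against $Nh^4$ as above gives $\gamma=1/6$.

**The $L^1$ error.** Let $\eta\le\theta\le1-\eta$ and $v=\hat g-f_h$. By (8), $|\mathcal Iv-v|\prec N^{-2\delta/D}t^{-1/2}$ on $\{\lambda\ge N^\delta\}$, and $|\mathcal Iv-v|\prec N^{\delta/2}/t$ elsewhere. Subtracting $b\kappa/t$ costs at most $\kappa V/t$, and normalizing at most doubles the distance to $\hat g$. With (9), for some $c>0$,
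$$\|\mathcal Ip/Z-\hat g\|_1\prec N^{-c}(h^2+t^{-1/2}).$$

Finally, $\mathbb E\|\hat g-f\|_1\asymp h^2+t^{-1/2}$. The upper bound is the usual bias and variance bound. For the lower bound, use on the unit ball
$$\mathbb E|\hat g-f|\ge\max\{|f_h-f|,\tfrac12\mathbb E|v|\},\qquad\mathbb E|v|\ge(\mathbb Ev^2)^{3/2}(\mathbb Ev^4)^{-1/2}.$$
By McDiarmid's inequality, the fluctuations of $\|\hat g-f\|_1$ are $\prec N^{-1/2}$, uniformly in $h$ by the grid argument. Substituting $\hat h=N^{-\gamma+o_P(1)}$ completes the proof. ∎
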